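# $L_2$-Gain Analysis of Coupled Linear 2D PDEs is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the computational complexity of estimating the $L_2$-gain of coupled linear Partial Differential Equations (PDEs). We consider heat equations with constant, dissipative coupling terms and Dirichlet boundary conditions. We show that distinguishing a gain of at most 1 from a gain of at least 2 is coNP-complete in one spatial variable, and PSPACE-complete in two or more. In 2D, hardness persists for a fixed number of state components, and for an approximation factor that is a power of the coefficient size $\kappa$. To prove this, we encode a computation in the Fourier modes of a Partial Integral (PI) equation, and then realize this equation by a parabolic PDE. It follows that, unless NP = PSPACE, neither Linear PI Inequalities nor any other efficiently verifiable certificates give short proofs of accurate 2D gain bounds in general. Under the exponential time hypothesis, the polynomial dependence on $\kappa$ incurred by discretization is unavoidable.

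## I. Introduction

Transport and diffusion of interacting quantities are commonly described by coupled PDEs. For example, a state $\mathbf u(t)$ with $n$ components on $\Omega=(0,1)^N$ may evolve as

$$
\dot{\mathbf u}=\Delta\mathbf u+\sum_{l=1}^N A_l\partial_l\mathbf u+A_0\mathbf u+Bw,\qquad z=\int_\Omega C\mathbf u,\qquad \mathbf u|_{\partial\Omega}=0,\quad \mathbf u(0)=0, \tag{1}
$$

where $w(t),z(t)\in\mathbb R$, and the matrices are constant and satisfy

$$
A_l=A_l^T\quad(l\ge1),\qquad A_0+A_0^T\le0. \tag{2}
$$

Under (2), the energy of unforced solutions decays exponentially, so well-posedness and stability are not in question. What remains is to estimate the $L_2$-gain $\gamma=\sup\|z\|_{L_2}/\|w\|_{L_2}$. The number

$$
\kappa:=\max\{2,|A_0|,\dots,|A_N|,|B|,|C|\}
$$

plays the role of a Péclet or Reynolds number.

For an Ordinary Differential Equation (ODE), a gain bound reduces to an eigenvalue test [5]. Its cost is polynomial in the number of digits of the data, so large coefficients are harmless. For a PDE, however, a discretization must resolve length scales that shrink as a power of $\kappa$, at a cost of $\kappa^{O(N)}$.

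To avoid discretization, Jagt and Peet [1], building on [2], [3], bound the gain of 2D PDEs using a Linear PI Inequality (LPI), which they test by semidefinite programming. The underlying representation has since been extended to any number of variables [4]. They obtain accurate bounds for scalar examples, but observe that the test grows substantially from ODEs to 1D PDEs, and again from 1D to 2D. This raises the question of whether that growth belongs to the method or to the problem. In particular, can any method estimate the gain of a 2D PDE without paying for the resolution of its small scales?

Existing complexity results do not answer this question. Poisson and heat equations are hard for counting classes [6], [7], and evolution equations with variable coefficients can attain PSPACE-hardness [8]. In those results, the difficulty is carried by functions specified through programs, and exponentially small errors are requested. In that model, constant coefficients make the problem easier [8]. Other reductions encode sparse linear systems in discretized physical models [9], [10]. By contrast, (1) is specified by a few constant matrices, and we ask only for a rough estimate of one number.

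In this paper, we establish the last two rows of the following table.

| Spatial variables | Response at one frequency | $L_2$-gain |
|---|---|---|
| $0$ | P | P |
| $1$ | P | coNP-complete |
| $2$ or more | PSPACE-complete | PSPACE-complete |

The main challenge is the lower bound in 2D, where neither the coefficients nor the geometry can hold a circuit. We store the memory of a machine in a wavenumber, and update it by passing it back and forth between the two axes.

Several ingredients have precedents. Computing with affine maps on residue classes goes back to Conway [13]. Encoding a run as a null vector is the history-state idea of Hamiltonian complexity, used for translation-invariant systems in [14] and for polynomial space in [15]. Selecting boundary conditions through vanishing viscosity is studied in [16], and our cutoff argument follows Kato [17]. Our 1D lower bound is close in spirit to hardness results for sparse polynomials [11] and delay systems [12].

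In Section III, we express acceptance by a machine as a PI equation. In Section IV, we convert this equation to a PDE of the form (1). Section V provides the matching algorithms. The main theorem and its consequences for LPIs are given in Section VI.

## II. Preliminaries

### A. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[\Omega]$, and $|\cdot|$ for Euclidean and spectral norms. We let $\|f\|_{\rm Lip}:=\sup|f|+\operatorname{ess\,sup}|\nabla f|$. Vectors are identified with constant functions. All constants in $O(\cdot)$ are absolute, and "poly" denotes a polynomial in the input length. Hardness refers to polynomial-time many-one reductions [18].

### B. The $L_2$-Gain Problem

For $\omega\in\mathbb R$, define the form

$$
\mathfrak a_\omega(\mathbf u,\mathbf v):=i\omega\langle\mathbf u,\mathbf v\rangle+\langle\nabla\mathbf u,\nabla\mathbf v\rangle-\Big\langle\sum_l A_l\partial_l\mathbf u+A_0\mathbf u,\mathbf v\Big\rangle .
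$$

By (2) and the Poincaré inequality,

$$
\operatorname{Re}\mathfrak a_\omega(\mathbf u,\mathbf u)\ge\|\nabla\mathbf u\|^2\ge\|\mathbf u\|^2,\qquad \mathbf u\in H_0^1. \tag{3}
$$

Thus (1) defines an exponentially stable semigroup on $L_2$. The gain of its mild solutions is $\gamma=\sup_\omega|G(i\omega)|$, where $G$ is the transfer function. Here $G(i\omega)=\int C\mathbf u_\omega$, where $\mathbf u_\omega\in H_0^1$ solves $\mathfrak a_\omega(\mathbf u_\omega,\cdot)=\langle B,\cdot\rangle$.

**Definition 1.** An instance of $\mathrm{GAIN}_N$ is a system (1)–(2) with rational entries written in binary, for which either $\gamma\le1$ or $\gamma\ge2$. The problem is to decide whether $\gamma\le1$. In $\mathrm{GAIN}_*$, the dimension $N$ is part of the input.

### C. PI Operators

On complex $L_2[0,1]$, let

$$
(Vf)(x):=\int_0^x f,\qquad (V^*f)(x)=\int_x^1 f,\qquad \Pi:=V+V^*.
$$

Thus $\Pi$ replaces a function by its mean. On the square, a subscript $x$ or $y$ indicates the variable in which an operator acts. Matrices of polynomials in $V_x,V_x^*,V_y,V_y^*$ are 2D-PI operators in the sense of [1]. These four generators are bounded in $\|\cdot\|_{\rm Lip}$.

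The functions $f_\nu(x):=e^{i\pi\nu x}$, for odd $\nu\in\mathbb Z$, form an orthonormal basis. All Fourier indices in Section III are odd. Define

$$
S:=\tfrac{i\pi}{2}(V-V^*),\qquad R:=\tfrac{\pi}{2i}\Pi S^3.
$$

Since $Vf_\nu=(f_\nu-1)/(i\pi\nu)$ and $V^*f_\nu=-(f_\nu+1)/(i\pi\nu)$, we have

$$
Sf_\nu=\nu^{-1}f_\nu,\qquad Rf_\nu=\nu^{-4},\qquad R^*1=\sum_\nu\nu^{-4}f_\nu. \tag{4}
$$

### D. Shift Machines

**Definition 2.** A *shift machine* has a finite state set $Q$, an initial state $q_0$, and accepting states $Q_+\subset Q$. To each $q\notin Q_+$ and $r\in\{0,1\}$, it assigns a state $q'$ and a bit $\beta$. For a register length $k\ge1$, it acts on configurations $(q,j)\in Q\times\mathbb Z$ by

$$
(q,j)\mapsto\Big(q',\ \frac{j-r}{2}+\beta2^{k-1}\Big),\qquad r=j\bmod 2. \tag{5}
$$

An instance consists of a machine, a length $k$, and an integer $0\le j_0<2^k$. It is *accepting* if the run from $(q_0,j_0)$ reaches $Q_+$.

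On $0\le j<2^k$, the register is a queue of $k$ bits: each step removes the lowest bit and appends a highest bit.

**Lemma 3.**

1. There is a fixed shift machine for which acceptance is PSPACE-hard, with $k$ given in unary.
2. From a 3-CNF formula in $v$ variables, one can construct in polynomial time an instance with $|Q|=v^{O(1)}$ and $k=v$ that is accepting if and only if the formula is satisfiable.

*Proof.* Quantified Boolean formulas can be evaluated in linear space. Hence a fixed one-tape Turing machine that never leaves its input decides a PSPACE-complete language.

Write its configurations as words of a common length $\ell$, beginning with two separators and ending with one, with the state attached to the scanned cell. Let $s_1s_2\cdots$ be the concatenation of successive configurations, and let $s_0$ be a separator. Then $s_{t+\ell}$ is a fixed function of $(s_{t-1},s_t,s_{t+1})$.

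Keep these three symbols in the finite control, and keep $s_{t+2},\dots,s_{t+\ell-1}$ in the register, using a fixed number of bits per symbol. The shift machine appends $s_{t+\ell}$ while removing $s_{t+2}$. It starts at $t=1$, and accepts on reading an accepting state.

For the second claim, let the register hold an assignment. One rotation of the queue can evaluate a clause or add $1$ modulo $2^v$. The control stores the position, a clause index and a bounded number of flags, and tries the assignments in turn. ∎

## III. A PI Equation for Machine Acceptance

In this section, we prove the central technical result. An accepting run yields a null vector of a PI operator, and the absence of such a run yields a solution of the adjoint equation. Both have controlled Lipschitz norm. Here and in Section IV, we fix an instance and put

$$
M:=|Q|\,2^k.
$$

**Proposition 4.** One can construct an operator matrix $\mathcal F$ and a coordinate vector $b$ with the following properties.

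- If the instance is accepting, there is $\phi$ with $\mathcal F\phi=0$, $\langle\phi,b\rangle=1$ and $\|\phi\|_{\rm Lip}\le M^{O(1)}$.
- Otherwise, there is $\psi$ with $\mathcal F^*\psi=b$ and $\|\psi\|_{\rm Lip}\le M^{O(1)}$.

The matrix $\mathcal F$ has $O(|Q|)$ rows, columns and nonzero entries. Each entry is a polynomial of degree $O(1)$ in $V_x,V_x^*,V_y,V_y^*$, with explicit coefficients in $\mathbb Q[i,\pi]$ of modulus $M^{O(1)}$. Only these coefficients depend on $k$ and $j_0$.

*Proof.* Replacing $Q$ by $Q\times\{x,y\}$, we may assume that each state has an *axis*, that each transition changes the axis, and that $q_0$ has axis $x$. A subscript $q$ on an operator denotes action along the axis of $q$, and $\bar q$ denotes the other axis.

Represent the register value $j$ by the wavenumber $\nu=2j+1$. Each pair $(q,r)$ defines an arc $e:q\to q'$. Put

$$
m_e:=2r-1-\beta2^{k+1},\qquad \ell_e(\nu,\mu):=\nu-2\mu-m_e,\qquad \Gamma_e:=S_{\bar q}-2S_q-m_eS_xS_y .
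$$

By (5), the machine moves from $(q,\nu)$ to $(q',\mu)$ along $e$ if and only if $\ell_e(\nu,\mu)=0$.

Add one arc $e_0:*\to q_0$ from a new symbol $*$ with axis $y$. With $\nu_0:=2j_0+1$, put

$$
\ell_{e_0}(\nu,\mu):=\mu-\nu_0,\qquad \Gamma_{e_0}:=S_y-\nu_0S_xS_y .
$$

For any arc $e:q\to q'$, let $E^e_{\nu\mu}$ be the product of $f_\nu$ along the axis of $q$ and $f_\mu$ along the axis of $q'$. By (4), $\Gamma_e$ is self-adjoint and

$$
\Gamma_eE^e_{\nu\mu}=\frac{\ell_e(\nu,\mu)}{\nu\mu}E^e_{\nu\mu}. \tag{6}
$$

The unknown $\phi$ consists of one function $\phi_e$ for each arc, and one further function $\zeta$. Let $b$ select $\zeta$, and let $\mathcal F\phi=0$ be the system

$$
\Gamma_e\phi_e=0\qquad\text{for each arc }e, \tag{7}
$$

$$
R_{\bar q}\Big(\sum_{e\text{ leaving }q}\phi_e-\sum_{e\text{ entering }q}\phi_e\Big)=0\qquad\text{for each }q\in Q\setminus Q_+, \tag{8}
$$

$$
\zeta-R_xR_y\sum_{e\text{ entering }Q_+}\phi_e=0. \tag{9}
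$$

*Accepting instances.* Let the run be $(q_0,\nu_0),\dots,(q_T,\nu_T)$, where $q_t$ is entered along $e_t$, and put $\nu_{-1}:=1$. Define $\zeta:=1$ and

$$
\phi_e:=\sum_{t:\,e_t=e}(\nu_{t-1}\nu_t)^4E^e_{\nu_{t-1}\nu_t}.
$$

Equation (7) follows from (6). For $t<T$, the operator $R_{\bar q_t}$ maps both the term entering $q_t$ and the term leaving it to $\nu_t^4f_{\nu_t}$. These contributions cancel in (8). Only the term $t=T$ appears in the sum in (9), and $R_xR_y$ maps it to $1$.

The configurations in an accepting run are distinct, so $T=O(M)$. Since also $0<\nu_t<2^{k+1}$, the bound on $\phi$ follows.

*Non-accepting instances.* For every odd $\nu\in\mathbb Z$, let $\theta(q,\nu)=1$ if the run from $(q,\nu)$ reaches $Q_+$, and let $\theta(q,\nu)=0$ otherwise. Put $\theta(*,\nu):=0$. For each arc $e:q\to q'$,

$$
\ell_e(\nu,\mu)=0\quad\Longrightarrow\quad\theta(q,\nu)=\theta(q',\mu). \tag{10}
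$$

For $e_0$, this is the assumption that the instance is not accepting. For the other arcs, it holds because the machine is deterministic.

Let the components of $\psi$ corresponding to (7), (8) and (9) be, respectively,

$$
\lambda_e:=\sum_{\ell_e(\nu,\mu)\ne0}\frac{\theta(q',\mu)-\theta(q,\nu)}{(\nu\mu)^3\,\ell_e(\nu,\mu)}E^e_{\nu\mu},\qquad \xi_q:=\sum_\nu\frac{\theta(q,\nu)}{\nu^4}f_\nu,\qquad 1,
$$

where $\xi_q$ varies along the axis of $q$. Since $\ell_e$ takes integer values, these series and their first derivatives converge absolutely, with bounds $O(1)$.

The $\zeta$-component of $\mathcal F^*\psi$ is $1$. By (4), rows (8) and (9) contribute

$$
\sum_{\nu,\mu}\frac{\theta(q,\nu)-\theta(q',\mu)}{(\nu\mu)^4}E^e_{\nu\mu}
$$

to its $e$-component. Here we used $\theta(q',\cdot)=1$ for $q'\in Q_+$. By (6) and (10), this sum equals $-\Gamma_e\lambda_e$. Hence $\mathcal F^*\psi=b$. ∎

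## IV. A PDE Realization of the PI Equation

Having encoded acceptance in the operator $\mathcal F$, we now construct a PDE whose gain separates the two cases of Proposition 4. In Subsection IV-A, we replace $\mathcal F$ by a skew-symmetric first-order operator. In Subsection IV-B, we add diffusion and impose Dirichlet conditions on all components. In Subsection IV-C, we make the static response determine the gain.

### A. A First-Order Representation

**Lemma 5.** One can construct a coordinate vector $b$ and an operator

$$
\mathcal J=J_1\partial_x+J_2\partial_y+J_0
$$

with real constant matrices of order $O(|Q|)$, such that the following hold for some $\Lambda=M^{O(1)}$.

1. $J_0=-J_0^T$ and $|J_0|\le\Lambda$.
2. $J_1$ and $J_2$ are the adjacency matrices of mutually disjoint pairs of components, called $x$-pairs and $y$-pairs. One member of each pair is called *pinned*. The component selected by $b$ belongs to no pair.
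3. There is a real $\Theta$ with $\|\Theta\|_{\rm Lip}\le\Lambda$, whose pinned components vanish at $x=0,1$ for $x$-pairs and at $y=0,1$ for $y$-pairs, such that

$$
\begin{aligned}
\mathcal J\Theta&=0,&\langle b,\Theta\rangle&=1&&\text{if the instance is accepting},\\
\mathcal J\Theta&=b,&\langle b,\Theta\rangle&=0&&\text{otherwise}.
\end{aligned} \tag{11}
$$

The order of the matrices depends only on the machine.

*Proof.* In one variable, consider

$$
\mathcal G(v_1,v_2):=(\partial v_1+v_2,\ \partial v_2),\qquad v_1(0)=v_1(1)=0.
$$

Direct integration gives

$$
\mathcal G^{-1}=\begin{bmatrix}V(I-\Pi)&-V(I-\Pi)V\\ \Pi&(I-\Pi)V\end{bmatrix}.
$$

Integration by parts shows that $(\mathcal G^{-1})^*$ is the inverse of the formal adjoint

$$
\mathcal G^\dagger(v_1',v_2')=(-\partial v_1',\ v_1'-\partial v_2'),\qquad v_2'(0)=v_2'(1)=0,
$$

where primes label the adjoint variables. Since $\Pi V\Pi=\Pi/2$, we have

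$$
V=V(I-\Pi)+(I-\Pi)V\cdot\Pi+\Pi/2,\qquad V^*=\Pi-V.
$$

Thus $\mathcal F$ expands into $O(|Q|)$ monomials of length $O(1)$ in the entries of $\mathcal G_x^{-1}$ and $\mathcal G_y^{-1}$.

We remove these inverses one at a time. Select one factor of one monomial, and write $\mathcal F=\mathcal F'+X\mathcal G^{-1}Y$ accordingly. Make the replacements

$$
\mathcal F\to\begin{bmatrix}\mathcal F'&X\\Y&-\mathcal G\end{bmatrix},\quad
\phi\to\begin{bmatrix}\phi\\\mathcal G^{-1}Y\phi\end{bmatrix},\quad
\psi\to\begin{bmatrix}\psi\\(\mathcal G^{-1})^*X^*\psi\end{bmatrix},\quad
b\to\begin{bmatrix}b\\0\end{bmatrix}.
$$

Both alternatives of Proposition 4 are preserved, with adjoints taken formally. After $O(|Q|)$ steps we obtain a first-order operator $\mathcal L$ with constant coefficients, in which derivatives occur only in the blocks $-\mathcal G$. Each new component of $\phi$ or $\psi$ results from applying part of one monomial, or its adjoint, to the original vector. The Lipschitz bounds therefore remain $M^{O(1)}$.

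Now let

$$
\mathcal J:=\begin{bmatrix}0&\mathcal L^\dagger\\-\mathcal L&0\end{bmatrix},
$$

replace $b$ by $(b,0)$, and take $\Theta=(\phi,0)$ or $\Theta=(0,\psi)$. This gives (11). Each block $\mathcal G$ produces the pairs $(v_1,v_1')$ and $(v_2,v_2')$, with $v_1$ and $v_2'$ pinned. Splitting all components into real and imaginary parts completes the proof. ∎

### B. Adding Diffusion

In (1), every component must vanish on the whole boundary, which $\Theta$ need not do. We overcome this using two different diffusivities. For $0<\delta<1/2$, let $D$ be diagonal, with entries $\delta^{12}$ on pinned components and $\delta^{14}$ on all others. Let $\mathbf u\in H_0^1$ solve

$$
(-D\Delta+\delta+\mathcal J)\mathbf u=b,\qquad\text{and put}\quad g:=\langle b,\mathbf u\rangle. \tag{12}
$$

The solution exists by the Lax–Milgram theorem, since $\mathcal J$ is skew-symmetric on $H_0^1$.

**Lemma 6.** There is an absolute constant $c$ such that, if $\epsilon:=c\Lambda^2\sqrt\delta\le1/2$, then $g\ge(1/\epsilon-1)^2$ for accepting instances, and $0\le g\le2\epsilon$ otherwise.

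*Proof.* Define $\langle\mathbf u,\mathbf v\rangle_E:=\delta\langle\mathbf u,\mathbf v\rangle+\langle D\nabla\mathbf u,\nabla\mathbf v\rangle$. Testing (12) with $\mathbf u$ gives $g=\|\mathbf u\|_E^2$.

Let $\chi_\eta:=\min\{1,\operatorname{dist}(\cdot,\partial\Omega)/\eta\}$. It differs from $1$ on a set of area at most $4\eta$, and $\|\nabla\chi_\eta\|^2\le4/\eta$. Define $\tilde\Theta\in H_0^1$ by multiplying the pinned components of $\Theta$ by $\chi_{\delta^2}$, and the others by $\chi_{\delta^{13}}$. Then

$$
\|\tilde\Theta\|_E^2=O(\Lambda^2)\Big(\delta+\frac{\delta^{12}}{\delta^2}+\frac{\delta^{14}}{\delta^{13}}\Big)=O(\Lambda^2\delta).
$$

The remainder $\rho:=\Theta-\tilde\Theta$ satisfies $\|\rho\|=O(\Lambda\delta)$, and its unpinned part has norm $O(\Lambda\delta^{13/2})$. We claim that

$$
|\langle\mathbf u,\mathcal J\rho\rangle|=O(\Lambda^2\sqrt\delta)\,\|\mathbf u\|_E. \tag{13}
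$$

There are three kinds of terms to estimate.

- The term $J_0\rho$ has norm $O(\Lambda^2\delta)$, while $\|\mathbf u\|\le\delta^{-1/2}\|\mathbf u\|_E$.
- Let $\Theta_j$ be the pinned member of an $x$-pair, and let $\eta=\delta^2$. The function $\partial_x\chi_\eta$ is supported within distance $\eta$ of the edges $x=0,1$, where $\Theta_j$ vanishes. Hence these components of $\partial_x\rho$ are together bounded pointwise by $O(\Lambda)$, and have norm $O(\Lambda\delta)$. The same holds for $y$-pairs.
- Derivatives of unpinned components of $\rho$ are tested against pinned components of $\mathbf u$. The gradient of the latter has norm at most $\delta^{-6}\|\mathbf u\|_E$. Integrating by parts bounds these terms by $O(\Lambda\delta^{13/2-6})\|\mathbf u\|_E$.

This proves (13). Testing (12) with $\tilde\Theta$ now gives

$$
\langle b,\Theta\rangle+\langle\mathbf u,\mathcal J\Theta\rangle
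=\langle b,\rho\rangle+\langle\mathbf u,\tilde\Theta\rangle_E+\langle\mathbf u,\mathcal J\rho\rangle
\le\epsilon(1+\sqrt g).
$$

By (11), the left side equals $1$ for accepting instances, so that $\sqrt g\ge1/\epsilon-1$. Otherwise it equals $g$. In that case $\epsilon\le1/2$ forces $g\le1$, and hence $g\le2\epsilon$. ∎

### C. From Static Gain to $L_2$-Gain

**Proposition 7.** In time polynomial in $|Q|$ and $k$, one can construct a system (1)–(2) with $N=2$, integer coefficients, $n=O(|Q|)$ and $\kappa\le M^{O(1)}$, such that

$$
G(0)\ge M\ \text{ if the instance is accepting},\qquad \gamma\le1/M\ \text{ otherwise}.
$$

The number $n$ depends only on the machine.

*Proof.* Take $\delta=M^{-O(1)}$ to be a sufficiently small power of $1/2$, and put $\sigma:=\delta^{-8}$. Using $O(\log M)$ digits of $\pi$, round $J_0$ to a skew-symmetric matrix with entries in $\delta^4\mathbb Z$, with error at most $\delta^3$ in norm. Denote the resulting operator by $\hat{\mathcal J}$. The inverse in (12) has norm at most $1/\delta$, both before and after rounding, so $g$ changes by at most $\delta$.

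Consider the system with state $(\mathbf v,p)$ defined by

$$
\begin{aligned}
\dot{\mathbf v}&=\Delta\mathbf v-D^{-1/2}(\hat{\mathcal J}+\delta)D^{-1/2}\mathbf v+D^{-1/2}b\,w,\\
\dot p&=\Delta p-\sigma p+b^T\mathbf v,\qquad\qquad z=\sigma\delta^{-7}\int_\Omega p,
\end{aligned} \tag{14}
$$

with Dirichlet boundary conditions. Its coefficients are integers of size $M^{O(1)}$. The matrices $A_1,A_2$ are symmetric, and

$$
A_0+A_0^T=\begin{bmatrix}-2\delta D^{-1}&b\\b^T&-2\sigma\end{bmatrix}\le0.
$$

For $\operatorname{Re}s\ge0$, let $\mathbf u_s\in H_0^1$ solve $(sD-D\Delta+\delta+\hat{\mathcal J})\mathbf u_s=b$. Substituting $\mathbf v=D^{1/2}\mathbf u_s$ shows that the transfer function of (14) is

$$
G(s)=\int_\Omega h_s\,b^T\mathbf u_s,\qquad h_s:=\sigma(s+\sigma-\Delta)^{-1}1.
$$

The energy estimate and the resolvent identity give

$$
\|\mathbf u_s\|\le\delta^{-1},\qquad\|\mathbf u_s-\mathbf u_0\|\le|s|\,\delta^{10}.
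$$

For each eigenvalue $\lambda$ of $-\Delta$,

$$
\Big|\frac{\sigma}{s+\sigma+\lambda}-\frac{\sigma}{s+\sigma}\Big|\le\min\{1,\sqrt{\lambda/\sigma}\}.
$$

Splitting $1=(1-\chi_\eta)+\chi_\eta$ with $\eta=\sigma^{-1/2}$, we obtain

$$
\Big\|h_s-\frac{\sigma}{s+\sigma}\Big\|\le\|1-\chi_\eta\|+\sigma^{-1/2}\|\nabla\chi_\eta\|\le4\delta^2.
$$

Since $|\sigma s/(s+\sigma)|\le\sigma$, these estimates yield

$$
G(s)=\frac{\sigma}{s+\sigma}\,g+O(\delta),\qquad\text{uniformly for }\operatorname{Re}s\ge0. \tag{15}
$$

Choose $\delta$ so that $\epsilon$ in Lemma 6 and the error in (15) are both at most $1/(4M)$. The result then follows from that lemma. ∎

## V. Computing the Frequency Response

We now turn to upper bounds. We first restrict the search for the worst frequency to a finite set, and then evaluate the response at a single frequency. In this section, $\kappa$ is replaced by an integer upper bound, obtained by rounding up $2$ plus the sum of the absolute values of all entries.

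**Lemma 8.** For all $\omega$, we have $\|\Delta\mathbf u_\omega\|\le3N\kappa^2$. If $\gamma\ge2$, then $|G(i\omega)|>7/4$ for some $\omega$ in

$$
\mathcal W:=\{\omega\in(4\kappa^2)^{-1}\mathbb Z:\ |\omega|\le3N\kappa^3\}.
$$

*Proof.* By (3), $\|\mathbf u_\omega\|\le\|\nabla\mathbf u_\omega\|\le\kappa$. The equation then gives $\|(i\omega-\Delta)\mathbf u_\omega\|\le3N\kappa^2$. As $\Delta$ is self-adjoint, this bounds both $\|\Delta\mathbf u_\omega\|$ and $|\omega|\,\|\mathbf u_\omega\|$. In particular, $|G(i\omega)|\le3N\kappa^3/|\omega|$.

By (3) and the resolvent identity, $G(i\omega)$ is $\kappa^2$-Lipschitz in $\omega$. It remains to take the point of $\mathcal W$ nearest to a maximizer. ∎

**Proposition 9.** Given a system (1)–(2), a rational $\omega$, and $p$ in unary, $G(i\omega)$ can be computed to within $2^{-p}$ in polynomial space. If $N=1$, it can be computed in polynomial time.

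*Proof.* Suppose a subspace $X_h\subset H_0^1$ satisfies

$$
\inf_{\mathbf v\in X_h}\|\nabla(\mathbf u-\mathbf v)\|\le h\|\Delta\mathbf u\|\qquad\text{for all }\mathbf u\in H^2\cap H_0^1.
$$

By Céa's lemma and Lemma 8, the Galerkin approximation $G_h$ satisfies

$$
|G(i\omega)-G_h(i\omega)|\le3N\kappa^3\big(1+|\omega|+(N+1)\kappa\big)h. \tag{16}
$$

It therefore suffices to take $h=2^{-m}$ with $m=\mathrm{poly}$.

*General $N$.* Let $X_h$ be spanned by the orthonormal products of sines with indices at most $1/h$. The Galerkin matrix has order $nh^{-N}=2^{\rm poly}$. Each of its entries, and each entry of the input and output vectors, can be computed to polynomially many digits in polynomial time. Its inverse has norm at most $1$ by (3), so polynomially many digits suffice.

After rounding, $G_h$ is a ratio of two determinants. Determinants can be computed in space polylogarithmic in the length of the input matrix [19], [20]. Recomputing entries whenever they are needed gives a polynomial-space algorithm.

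*The case $N=1$.* Use continuous piecewise linear functions on $2^m$ equal elements. On an interval of $2^j$ elements, without boundary conditions, assemble the nodal matrix of the form

$$
\big((\mathbf u,w),(\mathbf v,y)\big)\mapsto\mathfrak a_\omega(\mathbf u,\mathbf v)-w\langle B,\mathbf v\rangle+\bar y\int C\mathbf u.
$$

Let $Z_j$ be its Schur complement after eliminating the interior nodes. This matrix has order $2n+1$, and does not depend on the position of the interval. We obtain $Z_{j+1}$ by assembling two copies of $Z_j$ and eliminating their common node. The $(y,w)$ entry of $Z_m$ is $G_h(i\omega)$.

To control rounding, note that functions vanishing at the endpoints satisfy

$$
\int|\mathbf u'|^2\ge\max|\mathbf u|^2\ge h\sum_i|\mathbf u(x_i)|^2.
$$

Hence the inverse of each interior block has norm at most $1/h$. The inverse of each pivot is a submatrix of such an inverse. All $Z_j$ and all inverse pivots are thus bounded by some $H=2^{\rm poly}$.

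Each doubling step is then $H^{O(1)}$-Lipschitz on a ball of radius $H^{-O(1)}$ around its exact input. Performing the $m$ steps with $O(p+m\log H)$ digits gives the required accuracy. ∎

## VI. The Complexity of $L_2$-Gain Analysis

With both bounds in place, we can now state the main result.

**Theorem 10.**

1. $\mathrm{GAIN}_1$ is coNP-complete.
2. $\mathrm{GAIN}_N$ is PSPACE-complete for every $N\ge2$, and so is $\mathrm{GAIN}_*$.
3. There are $n_*\in\mathbb N$ and $\alpha>0$ such that, for systems (1)–(2) with $N=2$, $n=n_*$ and integer coefficients, it is PSPACE-hard to distinguish
$$
\gamma\le\kappa^{-\alpha}\qquad\text{from}\qquad\gamma\ge G(0)\ge\kappa^{\alpha}.
$$

*Proof.* By Lemma 8, an instance has $\gamma\ge2$ exactly when an approximation of $|G(i\omega)|$ to within $1/4$ exceeds $3/2$ for some $\omega\in\mathcal W$. Elements of $\mathcal W$ have polynomial length. By Proposition 9, guessing one shows $\mathrm{GAIN}_1\in$ coNP, and trying all of them shows $\mathrm{GAIN}_*\in$ PSPACE. Hardness of $\mathrm{GAIN}_1$ is proved in the Appendix.

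Apply Proposition 7 to the fixed machine of Lemma 3, and choose $\alpha$ so that $\kappa^\alpha\le M$. This proves Part 3. Since PSPACE is closed under complement, it also proves hardness of $\mathrm{GAIN}_2$.

For fixed $N>2$, use (14) on $(0,1)^N$. Expanding in sines in the additional variables gives the transfer function $\sum_jw_jG(s+\lambda_j)$. Here $w_j\ge0$ and $\lambda_j>0$ depend only on $N$, and $\sum_jw_j=1$. By (15), the gain lies between $c_Ng-O(\delta)$ and $g+O(\delta)$ for some $c_N>0$. For small enough $\delta$, Lemma 6 again separates the two cases. ∎

In particular, the gain problem in any number of spatial variables reduces in polynomial time to the problem in two variables with $n_*$ components. The next corollary shows that discretization is optimal up to the value of the exponent.

**Corollary 11.** For integer data, $\mathrm{GAIN}_2$ can be solved in time $(n\kappa)^{O(1)}$. Assume the exponential time hypothesis [22]: for some $c_0>0$, satisfiability of 3-CNF formulas in $v$ variables cannot be decided in time $O(2^{c_0v})$. Then there is $c_1>0$ such that $\mathrm{GAIN}_2$ cannot be solved in time $n^{O(1)}\kappa^{c_1}$.

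*Proof.* The upper bound follows from (16) and Lemma 8. Lemma 3 and Proposition 7 convert a formula to a system with $n=v^{O(1)}$ and $\kappa=2^{O(v)}$, which gives the lower bound. ∎

We next consider certificates, disregarding the cost of finding them.

**Corollary 12.** Consider the systems in Theorem 10(3), and a polynomial-time verifier that accepts a certificate only if $\gamma<\kappa^\alpha$. Unless NP = PSPACE, there is no polynomial $P$ such that every system with $\gamma\le\kappa^{-\alpha}$ has an accepted certificate of length at most $P(\log\kappa)$.

*Proof.* Otherwise, guessing the certificate would place a PSPACE-hard problem in NP. ∎

This applies to the test in [1]. There, a certificate consists of Gram matrices, and verification consists of checking polynomial identities and matrix positivity. The test is sound for mild solutions: its dissipation inequality holds on finite sine sums, and extends by density to $H^2\cap H_0^1$. Thus, unless NP = PSPACE, the degrees and bit lengths of its rational certificates cannot both be polynomial in $\log\kappa$. This remains true if the certified bound may exceed the true gain by a factor $\kappa^\alpha$.

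The difficulty is already present in testing positivity of a single given operator.

**Corollary 13.** For self-adjoint 2D-PI operators $\mathcal Q$ of a certain fixed size, with rational polynomial parameters of fixed degree, it is PSPACE-hard to distinguish $\mathcal Q\ge I$ from $\mathcal Q\not\ge-I$.

*Proof.* Apply Proposition 4 to the fixed machine, and let the integer $\Lambda=M^{O(1)}$ bound $\|\phi\|$ or $\|\psi\|$. Put

$$
\mathcal Q_0:=\Lambda^2\mathcal F^*\mathcal F-bb^T\Pi_x\Pi_y.
$$

If $\mathcal F^*\psi=b$, then $|\langle\mathbf v,b\rangle|\le\Lambda\|\mathcal F\mathbf v\|$ for all $\mathbf v$, so $\mathcal Q_0\ge0$. In the accepting case, $\langle\mathcal Q_0\phi,\phi\rangle=-1\le-\Lambda^{-2}\|\phi\|^2$. Take $\mathcal Q:=2I+5\Lambda^2\mathcal Q_0$, round $\pi$ so that $\mathcal Q$ changes by at most $1$ in norm, and split into real and imaginary parts. ∎

## VII. Conclusion

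In this paper, estimating the $L_2$-gain of coupled linear PDEs was shown to be coNP-complete in one spatial variable and PSPACE-complete in two or more. The lower bounds hold for constant coefficients, Dirichlet conditions, and systems whose stability is evident from the energy.

These are worst-case results. The number $n_*$ has not been optimized, and the hard instances have large $\kappa$, as Corollary 11 shows they must. They are therefore consistent with the accuracy observed in [1] for scalar equations with moderate coefficients. They show that, under standard complexity assumptions, any method that scales well to strong coupling in 2D must use structure beyond linearity, parabolicity and dissipativity.

## References

[1] D. S. Jagt and M. M. Peet, "$L_2$-gain analysis of coupled linear 2D PDEs using linear PI inequalities," arXiv:2203.15257, 2022.

[2] S. Shivakumar, A. Das, S. Weiland, and M. M. Peet, "A generalized LMI formulation for input-output analysis of linear systems of ODEs coupled with PDEs," *Proc. IEEE CDC*, 2019.

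[3] D. S. Jagt and M. M. Peet, "A PIE representation of coupled linear 2D PDEs and stability analysis using LPIs," arXiv:2109.06423, 2021.

[4] D. S. Jagt and M. M. Peet, "A state-space representation of coupled linear multivariate PDEs and stability analysis using SDP," arXiv:2508.14840, 2025.

[5] S. Boyd, V. Balakrishnan, and P. Kabamba, "A bisection method for computing the $H_\infty$ norm of a transfer matrix and related problems," *Math. Control Signals Systems*, vol. 2, 1989.

[6] A. Kawamura, F. Steinberg, and M. Ziegler, "On the computational complexity of the Dirichlet problem for Poisson's equation," *Math. Structures Comput. Sci.*, vol. 27, 2017.

[7] A. Bacho, H. Boche, and G. Kutyniok, "Complexity blowup for solutions of the Laplace and the diffusion equation," arXiv:2212.00693, 2022.

[8] I. Koswara, G. Pogudin, S. Selivanova, and M. Ziegler, "Bit-complexity of classical solutions of linear evolutionary systems of partial differential equations," *J. Complexity*, vol. 76, 2023.

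[9] R. Kyng and P. Zhang, "Hardness results for structured linear systems," *Proc. IEEE FOCS*, 2017.

[10] Y. Augenstein, "Maxwell's equations are universal for sparse linear algebra," arXiv:2610.38913, 2026.

[11] D. A. Plaisted, "New NP-hard and NP-complete polynomial and integer divisibility problems," *Theoret. Comput. Sci.*, vol. 31, 1984.

[12] O. Toker and H. Özbay, "Complexity issues in robust stability of linear delay-differential systems," *Math. Control Signals Systems*, vol. 9, 1996.

[13] J. H. Conway, "Unpredictable iterations," *Proc. Number Theory Conference*, Boulder, 1972.

[14] D. Gottesman and S. Irani, "The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems," *Theory of Computing*, vol. 9, 2013.

[15] B. Fefferman and C. Y.-Y. Lin, "A complete characterization of unitary quantum space," *Proc. ITCS*, 2018.

[16] C. Bardos and J. Rauch, "Maximal positive boundary value problems as limits of singular perturbation problems," *Trans. Amer. Math. Soc.*, vol. 270, 1982.

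[17] T. Kato, "Remarks on zero viscosity limit for nonstationary Navier–Stokes flows with boundary," in *Seminar on Nonlinear Partial Differential Equations*, Springer, 1984.

[18] S. Arora and B. Barak, *Computational Complexity: A Modern Approach*, Cambridge University Press, 2009.

[19] S. J. Berkowitz, "On computing the determinant in small parallel time using a small number of processors," *Inform. Process. Lett.*, vol. 18, 1984.

[20] A. Borodin, "On relating time and space to size and depth," *SIAM J. Comput.*, vol. 6, 1977.

[21] J. Håstad, "Some optimal inapproximability results," *J. ACM*, vol. 48, 2001.

[22] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. System Sci.*, vol. 62, 2001.

## Appendix: Hardness in One Spatial Variable

**Proposition 14.** $\mathrm{GAIN}_1$ is coNP-hard, even for diagonal $A_1$ and $A_0=0$.

*Proof.* Consider 3-CNF formulas with three distinct variables in each clause. By [21], it is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most $9/10$ of the clauses.

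*A trigonometric polynomial.* Encode assignments by $\xi\in\{-1,1\}^v$. The indicator of a clause has the form $1-\prod(1\pm\xi_j)/2$. Let $\Phi(\xi)$ be the average of these indicators. It is multilinear, so on $[-1,1]^v$ it is nonnegative and attains its maximum at a vertex. Put

$$
P(\omega):=3\,\Phi\big(\cos(1000\,\omega),\dots,\cos(1000^v\omega)\big)^{15}.
$$

If at most $9/10$ of the clauses can be satisfied, then $0\le P\le3(0.9)^{15}<0.62$.

Suppose instead that $\xi_j=(-1)^{\beta_j}$ is a satisfying assignment, and let $\omega_*:=\pi\sum_j\beta_j1000^{-j}\in[0,\pi/999]$. Modulo $2\pi$, the angle $1000^j\omega_*$ is within $\pi/999$ of $\pi\beta_j$. Each clause indicator is then at least $0.998$, so $P(\omega_*)>2.9$.

*Transport equations.* For an integer $\tau\ge1$, define

$$
H_\tau(\omega):=\int_0^\tau(1-t/\tau)e^{-i\omega t}\,dt.
$$

The second difference of these ramps is a hat function. Hence, for $\tau\ge2$,

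$$
(\tau+1)H_{\tau+1}-2\tau H_\tau+(\tau-1)H_{\tau-1}=e^{-i\omega\tau}\operatorname{sinc}^2(\omega/2),
$$

where $\operatorname{sinc}t=\sin t/t$. The polynomial $P$ has polynomially many terms, rational coefficients, and integer frequencies of size $2^{O(v)}$. We can therefore compute an integer $\tau_0$ and polynomially many rationals $c_\tau$, with $\tau=2^{O(v)}$, such that

$$
\sum_\tau c_\tau H_\tau(\omega)=e^{-i\omega\tau_0}P(\omega)\operatorname{sinc}^2(\omega/2). \tag{17}
$$

The supremum of the modulus of (17) exceeds $2.8$ in the satisfiable case, and is below $0.62$ in the other case.

*Adding diffusion.* Consider the equation

$$
\dot u=\epsilon u_{xx}+\tau^{-1}u_x+w,
$$

with Dirichlet conditions and output $\int_0^1u$. Let $X_t=X_0+t/\tau+\sqrt{2\epsilon}\,W_t$, where $X_0$ is uniform on $(0,1)$ and $W$ is an independent Brownian motion. Let $T$ be the exit time from $(0,1)$. By the Feynman–Kac formula, the frequency response is

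$$
H_{\tau,\epsilon}(\omega)=\mathbb E\int_0^Te^{-i\omega t}\,dt.
$$

The function $H_\tau$ is given by the same formula with $T_0:=\tau(1-X_0)$ in place of $T$.

Optional stopping gives $\mathbb EW_T^2=\mathbb ET\le\tau$. Applied to the martingale $e^{-X_t/(\epsilon\tau)}$, it also gives $\mathbb P(X_T=0)\le\epsilon\tau$. Since $T-T_0=\tau(X_T-1)-\tau\sqrt{2\epsilon}\,W_T$, we find

$$
\sup_\omega|H_{\tau,\epsilon}-H_\tau|\le\mathbb E|T-T_0|\le\epsilon\tau^2+\sqrt{2\epsilon\tau^3}.
$$

For $\epsilon=2^{-\rm poly}$, replacing each $H_\tau$ by $H_{\tau,\epsilon}$ thus changes (17) by at most $1/4$.

Rescaling time does not change the gain. It yields the system (1) with $A_1=\operatorname{diag}(1/(\epsilon\tau))$, $A_0=0$, all entries of $B$ equal to $1/\epsilon$, and $C=(c_\tau)$. This system has $\gamma\ge2$ if the formula is satisfiable, and $\gamma\le1$ in the other case. ∎
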